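# Convex Liftings of Periodic Cell Complexes: Universality and the Limits of the Box Test

Claude

*Autonomous unpublished manuscript*

**Abstract** Convex liftings of a finite partition of an unbounded polyhedron can be computed inside one box. We ask what remains of this principle for periodic cell complexes with rational vertices. In every dimension $d\ge2$ we prove a universality theorem: the solution set of any translation-invariant system on $\mathbb Z^d$, given by finitely many homogeneous linear equations and strict inequalities with integer coefficients, is a linear image of the set of convex liftings of such a complex. It is decidable whether every box of a periodic complex is liftable. For $d\ge3$, however, liftability of the whole complex is undecidable, and in fact $\Sigma^1_1$-complete, even when every box is known to be liftable. We also construct a convex lifting of the only non-Delaunay periodic triangulation with vertex set $\mathbb Z^4$, whose regularity had been left open.

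**Keywords** Convex liftings · Inverse parametric linear programming · Periodic cell complexes · Regular triangulations · Undecidability

## 1 Introduction

Inverse optimality seeks an optimization problem whose solution is a given function [3]. For continuous piecewise affine (PWA) functions, it can be solved by differences of convex functions [12] or by convex liftings [14]. The second method uses one auxiliary variable. It needs a convex PWA function whose affine regions are exactly the given ones, and the partition must be refined when no such function exists.

Nguyen et al. [14] extend this method to unbounded domains. Their Theorem 2.1 reduces the construction of a convex lifting to a box containing all vertices of the partition, where it is a finite computation. The number of regions is assumed finite. Yet an unbounded domain also admits infinite partitions with a finite description. The simplest are periodic, as for a law depending on angles. Two difficulties then appear:

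- no box contains all vertices;
- a convex lifting need not inherit any periodicity from the partition.

This paper asks whether boxes still determine convex liftability. They do not, already in the plane, and from dimension three on no algorithm can replace them.

Our main result is geometric. For $d\ge2$, periodic cell complexes realize all homogeneous periodic linear systems, with no restriction on the growth of solutions (Theorem 1). Next, the infinitely many box tests can be decided all at once (Theorem 2). For $d\ge3$, liftability remains $\Sigma^1_1$-complete among the complexes that pass all of them (Theorem 3). Finally, nonperiodic liftings also occur in a classical example: we use one to settle the four-dimensional case left open by Dutour Sikirić and Garber [8] (Theorem 4).

## 2 Notation and Definitions

We write $\mathbb N=\{0,1,\dots\}$, $\xi_+=\max(\xi,0)$ and $B_d(\epsilon)=[-\epsilon,\epsilon]^d$. The unit vectors are $e_1,\dots,e_d$.

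**Definition 1** A *cell complex* of a full-dimensional polyhedron $\mathcal X\subseteq\mathbb R^d$ is a locally finite family of $d$-dimensional polytopes $\mathcal X_i$, called cells, that cover $\mathcal X$ and meet in common faces. A *wall* is a common facet of two cells. The complex is *periodic* if $\mathcal X=\mathbb R^d$, it is invariant under $\mathbb Z^d$, and its vertices are rational.

A periodic complex is specified by listing one cell from each translation class.

**Definition 2** [14] A *convex lifting* is a continuous function $z$, equal to an affine function $z_i$ on each $\mathcal X_i$, such that $z>z_i$ on $\mathcal X\setminus\mathcal X_i$. A complex is *liftable* if it has one. A periodic complex is *box-liftable* if, for every $\epsilon>0$, the full-dimensional sets $\mathcal X_i\cap B_d(\epsilon)$ form a liftable complex.

For each wall $F$, fix a nonconstant affine function $\ell_F$ vanishing on it, consistently under translations. The *fold* $\varphi_z(F)$ of a continuous, cellwise affine function $z$ is the number for which $z-\frac12\varphi_z(F)|\ell_F|$ is affine across $F$. We recall a standard criterion.

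**Lemma 1** *A continuous, cellwise affine function is a convex lifting if and only if all its folds are positive.*

*Proof* Necessity follows by applying the definition to neighboring cells. Conversely, positive folds make $z$ convex on every segment that avoids the faces of codimension two. By continuity, $z$ is convex, so $z\ge z_i$. If $z(x)=z_i(x)$ for some $x\notin\mathcal X_i$, then $z=z_i$ on $\operatorname{conv}(\mathcal X_i\cup\{x\})$. This set extends across a wall of $\mathcal X_i$, whose fold would vanish. □

**Definition 3** A *periodic system* on $\mathbb Z^d$ has finitely many unknowns $v_i:\mathbb Z^d\to\mathbb R$ and finitely many conditions, each of the form
$$E(t)=0\ \text{ for all }t,\qquad\text{or}\qquad E(t)>0\ \text{ for all }t.$$
Here $E(t)=\sum c_{i,\tau}v_i(t+\tau)$ is a nonzero finite sum with integer coefficients. The system is *locally solvable* if, for every finite $Z\subset\mathbb Z^d$, its conditions can be satisfied at all $t\in Z$.

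## 3 Problem Statement

The connection between liftings and inverse optimality carries over from [14], provided countably many constraints are allowed.

**Proposition 1** *Let $z$ be a convex lifting of a periodic complex. Let $f$ be Lipschitz and equal to an affine map $f_i$ on each $\mathcal X_i$. For suitable $\epsilon_i>0$, the unique solution of*
$$\min_{\zeta,u}\ \zeta\quad\text{s.t.}\quad \zeta\ge z_i(x)+\epsilon_i\|u-f_i(x)\|_\infty\ \text{ for all }i$$
*is $(z(x),f(x))$. Conversely, minimize a fixed linear cost under constraints that are jointly affine in $x$ and finitely many variables. If the optimizer is unique and its maximal affine regions are the cells, then the optimal cost is a convex lifting.*

*Proof* The positive folds around $\mathcal X_i$ give $z-z_i\ge c_i\operatorname{dist}(\cdot,\mathcal X_i)$ for some $c_i>0$. Also, $\|f-f_i\|_\infty$ is at most a constant times this distance. Hence $(z(x),f(x))$ is feasible for small $\epsilon_i$. For $x\in\mathcal X_i$, the $i$th constraint gives optimality and uniqueness.

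For the converse, the optimal cost $V$ is convex and equals an affine function $V_i$ on $\mathcal X_i$. The feasible points of cost $V_i(x)$ form a convex set, which is the graph of the optimizer over $\{V=V_i\}$. The optimizer is therefore affine there, so $\{V=V_i\}=\mathcal X_i$. □

By rationality, the walls of a periodic complex span a locally finite hyperplane arrangement, which is a liftable refinement. Recovery is thus always possible after refinement. To know whether refinement can be avoided, we ask:

1. Does box-liftability imply liftability?
2. Does a liftable complex have a lifting with periodic folds?
3. Can box-liftability and liftability be decided?

## 4 Construction of Complexes with Prescribed Liftings

### 4.1 Existing Results on Periodic Liftings

For finite complexes, liftability is a linear feasibility problem. Its relations with power diagrams and positive stresses are classical [2, 17]. Periodic stresses and their liftings in the plane are studied in [5, 10].

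Dutour Sikirić and Garber [8] allow arbitrary liftings of periodic triangulations with vertex set $\mathbb Z^d$, and call the liftable ones regular. They refute regularity by testing finite parts, and note that they have no general method for the infinite problem [8, Sect. 3.3].

We show that periodic cell complexes give rise to arbitrary problems of this kind. Encoding arithmetic by geometric components follows the tradition of universality theorems for polytopes [15]. Here the geometry is fixed and the unknowns are folds. The main obstacle is that the folds must be able to grow arbitrarily fast in all directions. We treat this first. Throughout the section, $d\ge2$.

### 4.2 A Complex with Freely Prescribed Folds

Put $\chi_1(x)=\max(0,x_1,\dots,x_d)$ and $\chi_2(x)=\max(0,x_1)$.

**Lemma 2** *One can construct a periodic complex $\mathcal L$ with the following property. For any $a,b:\mathbb Z^d\to(0,\infty)$, it has a convex lifting that, near each $t\in\mathbb Z^d$, differs by an affine function from*
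$$a(t)\chi_1(x-t)+b(t)\chi_2(x-t).$$

*Proof* Choose $d^2$ integer vectors, any $d$ of which are linearly independent. Split them into groups $N_1,\dots,N_d$ of size $d$, and set
$$g_k(x)=2\max_{n\in N_k}|\langle n,x\rangle|,\qquad P_k=\{g_k\le1\}.$$
For fixed $k$, the polytopes $P_k+t$ have disjoint interiors, and $t$ is the only lattice point in $P_k+t$. Their facets lie in the arrangement $\mathcal A$ of hyperplanes $\langle n,x\rangle=\beta$, where $n$ is a chosen vector and $\beta\in\frac12+\mathbb Z$. These hyperplanes miss $\mathbb Z^d$.

Take an integer $M$ exceeding $\chi_1$ and $\chi_2$ on all $P_k$. Define
$$\psi_{jk}=\max\{\chi_j-M,\ 2M(g_k-1)\}\ \text{ on }P_k,\qquad \psi_{jk}=0\ \text{ elsewhere}.$$
This function is continuous, convex on $P_k$, and equal to $\chi_j-M$ near the origin. For $H\in\mathcal A$, let $r_H=(\pm(\langle n,x\rangle-\beta))_+$, with the sign chosen so that $r_H(0)=0$. Consider the locally finite sum
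$$z(x)=\sum_{j,k,t}\alpha_{jk}(t)\psi_{jk}(x-t)+\sum_{H\in\mathcal A}\gamma_Hr_H(x),\qquad \alpha_{jk}(t)>0,\ \gamma_H>0. \tag{1}$$

The first sum bends concavely only along facets of the $P_k+t$. Suppose that $\gamma_H$ exceeds a sufficiently large fixed multiple of
$$\sup\{\alpha_{jk}(t): P_k+t\text{ has a facet in }H\}. \tag{2}$$
Then $z$ is convex. It bends exactly along $\mathcal A$ and where some $\psi_{jk}(\cdot-t)$ bends. This locus is periodic, rational and independent of the coefficients. The maximal affine regions of $z$ thus form a fixed periodic complex $\mathcal L$, and $z$ is a convex lifting of it.

It remains to obtain $\sum_k\alpha_{1k}=a$ and $\sum_k\alpha_{2k}=b$ while keeping (2) finite. By linear independence, there is $c>0$ such that, for every $t$, at most $d-1$ chosen vectors satisfy $|\langle n,t\rangle|<c\|t\|$. Some group $N_{k(t)}$ contains none of these vectors. Put $\alpha_{1k}(t)=\min(a(t),1)/d$ for $k\ne k(t)$, and assign the rest of $a(t)$ to $k(t)$. Split $b(t)$ in the same way.

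If $P_k+t$ has a facet in $\{\langle n,x\rangle=\beta\}$, then $n\in N_k$ and $|\langle n,t\rangle|\le|\beta|+\frac12$. Only finitely many such $t$ have $k(t)=k$. All other coefficients in (2) are at most one. □

Call the walls of $\mathcal L$ containing the origin *central*. They lie in the hyperplanes $x_i=0$ and $x_i-x_j=0$, all of which occur. We use these linear forms as the $\ell_F$. In Lemma 2, the fold on $F+t$ is $a(t)$, $b(t)$ or $a(t)+b(t)$. Consequently, the folds on the translates of any one central wall can be any positive function of $t$.

Addition is provided by the three central walls
$$F_1\subset\{x_2=0,\ x\le0\},\quad F_2\subset\{x_1=0,\ x_2=\chi_1(x)\},\quad F_3\subset\{x_1=0,\ x\le0\}.$$
Their folds in Lemma 2 are $a$, $b$ and $a+b$. They share a $(d-2)$-face $R\subset\{x_1=x_2=0,\ x\le0\}$, which is surrounded by four cells.

Consider any continuous, cellwise affine function near a relative interior point of $R$. Subtract its affine piece on $\{x_1,x_2\le0\}$. The remainder depends only on $(x_1,x_2)$ and is determined by its values on the rays through $(1,1)$ and $(0,1)$. It is therefore a linear combination of $\chi_1$ and $\chi_2$. Hence its folds satisfy
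$$\varphi(F_3)=\varphi(F_1)+\varphi(F_2). \tag{3}$$

### 4.3 An Algorithm for Realizing a Periodic System

A *layer* is a translate of $\mathcal L$ in which some translated central walls are *marked*. A marked wall $F$ carries an unknown $u_F:\mathbb Z^d\to(0,\infty)$, intended to be the fold on $F+t$. In an *adder*, the walls $F_1,F_2,F_3$ are marked, and we require $u_{F_3}=u_{F_1}+u_{F_2}$. Every other layer has one marked wall.

**Algorithm 1** Realization of a periodic system

*Input:* A periodic system $\Sigma$ on $\mathbb Z^d$.
*Output:* A periodic complex $\mathcal C(\Sigma)$.

1. Express $\Sigma$ through adders and links between marked walls.
2. Replace each link by a chain of junctions.
3. Put the layers in general position and overlay them.
4. Cut off the vertex at each junction.

We now specify these steps.

*Step 1.* Give each unknown $v_i$ two layers, with marked walls $F_i^\pm$, and substitute $v_i=u_{F_i^+}-u_{F_i^-}$. Each condition then compares two nonempty sums of shifted positive unknowns. Compute these sums with adders, two terms at a time. This leaves finitely many *links*
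$$u_F(t)=u_G(t+\tau)\qquad\text{or}\qquad u_F(t)>u_G(t+\tau).$$
Each condition has one *final* link, which compares its two sums. The other links copy summands into adders.

*Step 2.* For each link, introduce new layers with marked walls $G_1,\dots,G_n$, where $n\ge2$. Choose them so that consecutive walls in
$$F,\ G_1,\dots,G_n,\ G+\tau$$
are nonparallel and have intersecting relative interiors.

To do so, join the relative interiors of $F$ and $G+\tau$ by a path with short axis-parallel edges. Cover each edge by the relative interior of a translated central wall. At each vertex of the path, including its ends, insert another such wall parallel to neither neighbor. This is possible because central walls have at least three directions.

For each consecutive pair, add $d-2$ new layers whose marked walls pass through a common relative interior point of the pair. Choose them so that all $d$ normals are independent. These $d$ walls form a *junction*. The first junction of a strict link is called *strict*, and $F$ is listed first in it. Write $\varphi_1,\dots,\varphi_d$ for the unknowns on the walls of a junction translated by $t$. We require
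$$\varphi_1=\dots=\varphi_d,\qquad\text{or, at a strict junction,}\qquad\varphi_1>\varphi_2=\dots=\varphi_d. \tag{4}$$
These relations imply the link. Conversely, if the link holds, they are satisfied by giving all new unknowns the value $u_G(t+\tau)$.

*Step 3.* Junctions persist under small translations of the layers. Choose nearby rational translation vectors such that:

(G) Whenever faces of distinct layers have a common point, their normal spaces are linearly independent.

Such a choice exists. If a tuple of faces has dependent normal spaces, a common point imposes a nontrivial affine equation on the translation vectors. While these vectors stay bounded, only finitely many tuples can meet, modulo $\mathbb Z^d$.

Let $\mathcal O$ be the common refinement of the layers. By (G), no further layer has a wall through a junction point. Distinct junctions involve distinct sets of layers, so their points are distinct modulo $\mathbb Z^d$.

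*Step 4.* At a junction point $p$, use the functions $\ell_F$ of its $d$ walls as coordinates $y_1,\dots,y_d$. Let
$$Q=\Big\{\sum_i|y_i|\le\epsilon\Big\}.$$
Take $\epsilon>0$ rational and so small that all these cross-polytopes and their lattice translates are disjoint, and each meets only its own $d$ layer walls, in their relative interiors.

Each of the $2^d$ cells at $p$ lies in an orthant. Remove its corner $\sum_i|y_i|<\epsilon$, and add $Q$ as a cell. At a strict junction, add instead the two halves $Q\cap\{\pm y_1\ge0\}$. Doing this periodically gives $\mathcal C(\Sigma)$. The cut faces are exactly the proper faces of $Q$, so the result is a cell complex.

All requirements above are decidable for rational data. The choices can therefore be found by exhaustive search.

**Theorem 1** *Let $d\ge2$ and let $\Sigma$ be a periodic system on $\mathbb Z^d$.*

*(a) There are walls $K_i^\pm$ of $\mathcal C(\Sigma)$ such that the solutions of $\Sigma$ are exactly the tuples*
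$$v_i(t)=\varphi_z(K_i^++t)-\varphi_z(K_i^-+t), \tag{5}$$
*where $z$ ranges over the convex liftings of $\mathcal C(\Sigma)$. In particular, $\mathcal C(\Sigma)$ is liftable if and only if $\Sigma$ is solvable.*

*(b) If $\Sigma$ is locally solvable, then $\mathcal C(\Sigma)$ is box-liftable.*

*Proof* Choose $K_i^\pm$ inside $F_i^\pm$ and outside the interiors of the cross-polytopes. We use the following elementary fact. If $y_1,\dots,y_k$ are independent coordinates, a continuous function that is affine on each of their $2^k$ sign regions has the form
$$\text{affine}+\tfrac12\sum_{i=1}^k\varphi_i|y_i|. \tag{6}$$

⟶ Let $z$ be a convex lifting. Extend its affine piece on each truncated cell to the original cell of $\mathcal O$. Neighboring pieces agree on their common hyperplane, since a full-dimensional part of their wall survives. The cells around any face are connected through walls containing that face, so the extensions define a continuous function $\bar z$.

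We claim that the fold of $\bar z$ is constant along each wall $F$ of each layer. By (G), outside a set of dimension at most $d-3$, a relative interior point of $F$ lies on at most one other layer wall, which crosses $F$ transversally. Removing this exceptional set leaves the relative interior of $F$ connected. By (6) with $k\le2$, the fold is locally constant on what remains. This proves the claim.

Let $u_F(t)$ be the fold of $\bar z$ on $F+t$. By (G), the face $R+t$ of an adder has a relative interior point on no wall of another layer. Thus (3) gives the adder relation.

At a junction, apply (6) with $k=d$, and subtract its affine part from $z$. The value of $z$ at both vertices of $Q$ on the $i$th axis is then $\varphi_i\epsilon/2$. If $Q$ is a cell, each of these values equals $z(p)$, so all $\varphi_i$ are equal. If $Q$ is split, the same argument in $Q\cap\{y_1=0\}$ gives $\varphi_2=\dots=\varphi_d$. The fold between the two halves is then $\varphi_1-\varphi_d$, which is positive. Hence (4) holds everywhere, and (5) solves $\Sigma$.

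⟵ Given a solution $v$, put $u_{F_i^\pm}=1+(\pm v_i)_+$. Determine the other unknowns by copying and adding. By Lemma 2, each layer has a convex lifting with these marked folds. Let $\bar z$ be the sum of these liftings. By (G), each wall of $\mathcal O$ lies in a wall of exactly one layer and inherits its positive fold.

At each translated junction, add to $\bar z$ the function
$$\tfrac12\varphi_d\Big(\epsilon-\sum_i|y_i|\Big)_+. \tag{7}$$
This changes nothing outside $Q$ and creates positive folds on the facets of $Q$. By (4), the resulting function on $Q$ is affine plus $\frac12(\varphi_1-\varphi_d)|y_1|$. It is thus affine at an ordinary junction and has a positive fold at a strict one. By Lemma 1, we obtain a convex lifting satisfying (5). This proves (a).

For (b), fix a box and choose $v$ satisfying $\Sigma$ on a large finite set $Z$. Construct $\bar z$ as above. Relation (4) can fail only at the first junction of a final link, translated by some $t\notin Z$. For large $Z$, these cross-polytopes miss the box. Adding (7) at all other junctions gives a convex lifting on the box. □

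This answers the first two questions of Sect. 3 in the lowest possible dimension.

**Corollary 1** *There is a periodic complex of $\mathbb R^2$ that is box-liftable but not liftable. There is another that is liftable, but has no convex lifting whose folds are invariant under a finite-index sublattice.*

*Proof* For the first, use the system
$$v(t)>0,\qquad 2v(t)-v(t+e_1)-v(t-e_1)>0.$$
It is solved on any finite set by $C-t_1^2$ with $C$ large. It has no global solution, since a strictly concave sequence on $\mathbb Z$ is unbounded below. For the second, use $v(t+e_1)-v(t)>0$, which has solutions but no periodic one. □

## 5 Solution to the Recognition Problems

### 5.1 Testing All Boxes

Let $\mathbb A=\mathbb R[X_1^{\pm1},\dots,X_d^{\pm1}]$. We apply the following result of Dong, which builds on the local–global principle of Einsiedler, Mouat and Tuncel [9]. It is [7, Theorem 3.9] with $I=J=\{1,\dots,K\}$.

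*For fixed $d$, given integer-coefficient generators of a submodule of $\mathbb A^K$, one can decide whether it contains a vector all of whose entries are nonzero Laurent polynomials with nonnegative coefficients.*

**Theorem 2** *For every $d$, box-liftability of periodic complexes of $\mathbb R^d$ is decidable.*

*Proof* Associate with the complex a periodic system whose unknowns are the heights of the vertices. Its equations say that the heights on each cell are affine. Its strict inequalities $E_1>0,\dots,E_K>0$ say that the folds are positive.

By Lemma 1, the complex is box-liftable exactly when this system is locally solvable. Indeed, each box meets finitely many cells, and any finite set of cells lies inside a box.

Regard each expression as a vector of Laurent polynomials. Let $\mathcal E$ be the $\mathbb A$-module generated by the equations. By Motzkin's transposition theorem [18], some finite subsystem is unsolvable if and only if
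$$\sum_kq_kE_k\in\mathcal E$$
for Laurent polynomials $q_k$ with nonnegative coefficients, not all zero.

For each nonempty $J\subseteq\{1,\dots,K\}$, the tuples $(q_k)_{k\in J}$ with $\sum_{k\in J}q_kE_k\in\mathcal E$ form a module. It is a projection of a module of syzygies, so integer generators can be computed by Gröbner bases. Apply the cited result to each of these finitely many modules. □

### 5.2 Testing the Whole Complex

A *tree* is a nonempty set of finite sequences of natural numbers that is closed under prefixes. We use two results of Kleene [16, Chap. 16]:

- The problem whether a given primitive recursive tree has an infinite branch is $\Sigma^1_1$-complete.
- Some such tree has an infinite branch, but no hyperarithmetical one.

We encode trees using register machines and prime-power coding [6, 13]. Requirements that an event recur infinitely often are a familiar source of $\Sigma^1_1$-hardness [11]. The usual tiling simulations [4, 11] do not apply directly, because translates of a solution can be averaged. We store the computation in growth rates along rays instead.

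A *rule* for finitely many sequences $W_k:\mathbb N\to\mathbb R$ is an inequality
$$\sum_ic_iW_{k_i}(a_in+b_i)\le0\quad\text{for all }n\in\mathbb N, \tag{8}$$
with $c_i\in\mathbb Z$ and $a_i,b_i\in\mathbb N$.

**Lemma 3** *From a primitive recursive tree $T$, one can compute finitely many rules, with distinguished sequences $W_*$ and $S$, such that:*

*(i) if they have a solution with $W_*(1)>0$ and $\limsup S(n)/n\le0$, then $T$ has an infinite branch;*

*(ii) if $T$ has an infinite branch, they have a solution with $W_*(1)=1$ and $S(n)=o(n)$, in which all sequences vanish at $0$ and have bounded increments.*

*Proof* Consider a register machine with one nondeterministic state $*$. In that state, its registers hold a node $\sigma\in T$ and a counter $j$, and all other registers are zero. It has two alternatives:

1. Increment $j$ and return to $*$.
2. Halt if $\sigma j\notin T$. Otherwise, return to $*$ with node $\sigma j$ and counter $0$.

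Index the registers by primes and encode their contents $c_p$ as $n=\prod p^{c_p}$. Give the root the code $0$, so that the initial configuration is $(*,1)$.

For each state $q$, introduce a sequence $W_q\ge0$. With $q',q''$ denoting successor states, impose:

| Instruction | Rules |
|---|---|
| increment register $p$ | $W_q(n)\le W_{q'}(pn)$ |
| decrement $p$, or detect zero | $W_q(pn)\le W_{q'}(n)$, and $W_q(pn+r)\le W_{q''}(pn+r)$ for $0<r<p$ |
| halt | $W_q(n)\le0$ |
| state $*$ | $W_*(n)\le W_{q'}(n)+2W_{q''}(n)$ |

Add the rules
$$W_q(n)\le S(n+1)-S(n),\qquad S(n+2)-S(n+1)\le S(n+1)-S(n).$$

(i) The increments of $S$ are nonnegative and nonincreasing, with limit $\lim S(n)/n=0$. Hence $W_q(n)\to0$. Let $V(\sigma,j)$ be the value of $W_*$ at the code of $(\sigma,j)$. The rules give
$$V(\sigma,j)\le V(\sigma,j+1)+2V(\sigma j,0),$$
where the last term is omitted if $\sigma j\notin T$. Since $V(\sigma,j)\to0$ as $j\to\infty$, every node with $V(\sigma,0)>0$ has a child in $T$ with the same property. Starting at the root gives an infinite branch.

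(ii) Take the run that follows an infinite branch. Its configurations in state $*$ are distinct, and between them the machine is deterministic, so no configuration repeats. If $(q,n)$ is visited after exactly $k$ uses of the second alternative, set $W_q(n)=2^{-k}$. Set all other values to zero. The machine rules hold, and only finitely many values exceed any positive threshold. Finally, take
$$S(n)=\sum_{i<n}\ \max_q\sup_{m\ge i}W_q(m).$$
□

**Lemma 4** *From such a set of rules, one can compute a locally solvable periodic system on $\mathbb Z^3$ with two properties. Each of its solutions yields sequences as in Lemma 3(i). Sequences as in Lemma 3(ii) yield a solution.*

*Proof* Write $(s,x,y)$ for the coordinates. Equations $v(t+\tau)=v(t)$ can force an unknown to depend only on specified integer linear forms, or to be constant. We indicate this dependence by its arguments. We write $E\preceq0$ for $E<C$, where $C$ is a new constant unknown. This says that $E$ is bounded above.

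*Substitution.* Given an unknown $f(s,x)$ and $a,b\in\mathbb N$, introduce unknowns $f'$, $f^{a,b}$, $g'$ and $g$ with
$$\begin{aligned}
\pm\big(f'(s,y)-f(s,x)\big)-g'(y-x)&\preceq0,\\
\pm\big(f^{a,b}(s,x)-f'(s,y)\big)-g(y-ax-bs)&\preceq0.
\end{aligned}$$
Restricting these conditions to $y=x$ and $y=ax+bs$, respectively, gives
$$f^{a,b}(s,x)=f(s,ax+bs)+O(1) \tag{9}$$
uniformly. Conversely, suppose that $f$ is $L$-Lipschitz in $x$ for all $s$. Then the conditions hold with $f'=f$, $f^{a,b}(s,x)=f(s,ax+bs)$ and $g(j)=g'(j)=L|j|$.

*The system.* Introduce an unknown $w_k(s,x)$ for each sequence $W_k$, including $w_*$ and $w_S$. Add an unknown $I(s,x)$ and impose
$$\pm w_k^{0,0}\preceq0,\qquad \pm\big(w_k(s,x+1)-w_k(s,x)\big)\preceq0, \tag{10}$$
$$I^{0,0}\preceq0,\qquad I^{1,1}-I\preceq0,\qquad \sum_ic_iw_{k_i}^{a_i,b_i}-I\preceq0\ \text{ for each rule (8)}. \tag{11}$$
With an unknown $m(s)$ and a constant unknown $\mu$, impose
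$$m(s+1)-m(s)=\mu>0,\qquad m-w_*^{0,1}\preceq0. \tag{12}$$
Finally, with unknowns $\eta,e,\gamma,A,D$, impose
$$\begin{gathered}
\eta(y+1)-\eta(y)=e(y)>0,\qquad \eta\preceq0,\\
A(x+1,y)-A(x,y)<e(y),\qquad D(s+1,y)-D(s,y)<\gamma(y),\\
w_S(s,x)<A(x,y)+D(s,y).
\end{gathered} \tag{13}$$

The system is locally solvable. Take $m=s$, $\eta=y$ and $\mu=e=\gamma=D=1$. Take the bounding constants large and all other unknowns zero.

*From a solution to sequences.* By (9) and (10), $w_k(s,ns)/s$ is bounded over $s\ge1$ for each $n$. Choose a subsequence $s\to\infty$ along which all these ratios converge, and call their limits $W_k(n)$.

The first two conditions of (11) give $I(s,ns)\le C(n+1)$. Evaluate the third at $x=ns$ and divide by $s$. In the limit, this is rule (8). Similarly, (12) gives $W_*(1)\ge\mu>0$.

For fixed $y$ and $s\ge1$, conditions (13) give
$$w_S(s,ns)\le A(0,y)+e(y)ns+D(0,y)+\gamma(y)s.$$
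Hence $S(n)\le e(y)n+\gamma(y)$. As $\eta$ is increasing and bounded above, $\inf_ye(y)=0$. Thus $\limsup S(n)/n\le0$.

*From sequences to a solution.* Interpolate each $W_k$ linearly on $[0,\infty)$ and extend it by zero to the left. The resulting functions $\bar W_k$ have a common Lipschitz constant $L$. For $s\ge1$, put
$$w_k(s,x)=s\bar W_k(x/s),\qquad I(s,x)=L'\operatorname{dist}(x,s\mathbb N),$$
where $L'\ge L\sum_i|c_i|a_i$ for every rule. For $s\le0$, put $w_k=I=0$.

These functions are uniformly Lipschitz in $x$, so all substitutions can be made exact. Conditions (10) and the first two conditions of (11) follow directly. The sum in the third is nonpositive at each $x=ns$, by (8), and is $L'$-Lipschitz in $x$. It is therefore at most $I$. Condition (12) holds with $m=s$ and $\mu=1$.

For (13), take $\eta=\arctan$. Since $S(n)=o(n)$, there is $\beta(y)\ge0$ such that $\bar S(\rho)\le\frac12e(y)\rho_++\beta(y)$ for all real $\rho$. Take
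$$A=\tfrac12e(y)x_+,\qquad D=\beta(y)s_++1,\qquad\gamma=\beta+1.$$
□

**Theorem 3** *For every $d\ge3$, liftability of periodic complexes of $\mathbb R^d$ is $\Sigma^1_1$-complete under computable many-one reductions. This remains true for box-liftable complexes. In particular, neither the liftable nor the nonliftable complexes can be enumerated by an algorithm.*

*Proof* Liftability asserts the existence of a sequence of real heights satisfying a computable list of linear conditions. It is therefore $\Sigma^1_1$.

Given a tree, apply Lemmas 3 and 4, requiring the unknowns to be independent of any additional coordinates. The resulting system $\Sigma$ is locally solvable. It is solvable exactly when the tree has an infinite branch. By Theorem 1, $\mathcal C(\Sigma)$ is box-liftable, and it is liftable exactly in that case. □

Even when a lifting is known to exist, it may be impossible to construct one.

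**Corollary 2** *Some periodic complex of $\mathbb R^3$ is liftable, but has no convex lifting with a computable, or even hyperarithmetical, sequence of vertex heights.*

*Proof* Use a tree that has an infinite branch but no hyperarithmetical one. Any lifting computes a solution through (5). The convergent subsequence in Lemma 4 can be chosen arithmetically in that solution, by the arithmetical Bolzano–Weierstrass theorem [19, Sect. III.2]. In Lemma 3(i), always select the least child with positive value. This produces a branch that is arithmetical in the lifting. □

## 6 An Illustrative Example

Nonperiodic liftings are also needed for a complex that was not designed for the purpose. Up to $GL_4(\mathbb Z)$, there are exactly four periodic triangulations with vertex set $\mathbb Z^4$, by the computer-assisted classification in [8, Theorem 5.5]. Three are Delaunay, meaning that they are induced by positive definite quadratic forms. The fourth is Alexeev's "red-triangular" triangulation [1, Example 5.13.1], whose regularity is left open in [8].

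**Theorem 4** *There is a liftable periodic triangulation with vertex set $\mathbb Z^4$ that is not Delaunay. By the cited classification, every periodic triangulation with vertex set $\mathbb Z^4$ is therefore liftable.*

*Proof* Identify $\mathbb R^4$ with the real $3\times3$ matrices whose row and column sums vanish, and $\mathbb Z^4$ with the integer ones. Let $\mathcal D$ be the complex cut out by the hyperplanes $x_{ij}\in\mathbb Z$. It has the convex lifting $z_0=\sum_{i,j}q(x_{ij})$, where $q$ interpolates $\xi^2$ linearly between integers. The folds of $z_0$ are periodic.

After subtracting an integer matrix, a cell consists of the matrices in $[0,1]^{3\times3}$ with prescribed row and column sums, each equal to $1$ or $2$. By total unimodularity, its vertices are the $0/1$ matrices with these sums. If the row and column sums are both permutations of $(2,1,1)$, there are five such matrices, so the cell is a simplex. The same holds for $(2,2,1)$, by complementation.

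Each remaining cell has vertices $c+\pi$, or vertices $c-\pi$, where $c$ is a fixed integer matrix and $\pi$ ranges over the six permutation matrices. The only affine dependence among these vertices equates the sum over even permutations with the sum over odd ones. Such a cell has simplicial boundary and two triangulations. In the *even* triangulation, each simplex omits one even vertex. Heights $h$ give positive folds inside it exactly when
$$\Delta=\sum_{\text{even}}h-\sum_{\text{odd}}h>0.$$
The *odd* triangulation corresponds to $\Delta<0$.

Define $\mathcal T$ by using the even triangulation on the cells with vertices $c+\pi$, and the odd one on those with vertices $c-\pi$. It is periodic but not invariant under $x\mapsto-x$. Hence it is not Delaunay.

To lift it, let
$$\ell(x)=x_{11}+x_{33}-x_{13}-x_{31}.$$
This form takes the values $2,-1,-1$ on the even permutations and $-2,1,1$ on the odd ones. Choose $\theta:\mathbb Z\to\mathbb R$ with
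$$\theta(k+1)-2\theta(k)+\theta(k-1)=\arctan k,$$
and let $h$ interpolate $\theta\circ\ell$ on $\mathcal T$. On a cell with vertices $c+\pi$, with $k=\ell(c)$,
$$\Delta=\theta(k+2)-2\theta(k+1)+2\theta(k-1)-\theta(k-2)=\arctan(k+1)-\arctan(k-1)>0.$$
On a cell with vertices $c-\pi$, the sign is reversed. Thus $h$ has positive folds on all new walls, where the folds of $z_0$ vanish.

On the walls of $\mathcal D$, the folds of $h$ are uniformly bounded. Indeed, up to translation they are given by finitely many linear combinations of heights, each vanishing on affine functions. Since its second differences are bounded, $\theta$ stays within a uniform distance of an affine function on every interval of a given length.

Consequently, $z_0+\epsilon h$ has positive folds everywhere for small $\epsilon>0$. Lemma 1 completes the proof. □

All periodic triangulations with vertex set $\mathbb Z^d$ are Delaunay for $d\le3$, and nonregular ones exist for $d\ge5$ [8]. Within this class, four is thus the first dimension with a regular non-Delaunay triangulation, and five is the first with a nonregular one.

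## 7 Conclusions

For periodic cell complexes of dimension at least two, liftability with periodic folds, liftability and box-liftability are three different properties. Box-liftability is decidable. Liftability, which governs inverse optimality without refinement, is as general as the solvability of periodic systems, and it is $\Sigma^1_1$-complete from dimension three on.

This paper does not determine the complexity of the planar problem, although Theorem 1 identifies it with that of periodic systems on $\mathbb Z^2$. The hard instances also have nonsimplicial cells, so Theorem 3 makes no claim about triangulations.
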